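# Time Delay Peaks in Chaotic Scattering: Counting the Visible Resonances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the local maxima of the Wigner time delay in the Gaussian matrix model of chaotic scattering with $M$ equivalent channels. The number of resonances tends to infinity at fixed $M$ and fixed coupling, and the energy stays inside the band. The mean number $\nu$ of peaks per resonance is reduced to an average over four independent $M\times M$ matrices. For one channel this average is found in closed form for every transmission coefficient $T$. With time reversal symmetry $\nu=(1-T/2)/\sqrt{1-T+T^2/3}$, which equals $\sqrt3/2$ at perfect coupling. Without this symmetry the value at perfect coupling is $27/32$. If $M$ is afterwards made large at fixed $T$, then $\nu\sim2\sqrt5/(MT)$ in both cases.

## 1 Introduction

A resonance reveals itself by holding the scattered particle for a long time. The time delay of Wigner [1] and Smith [2], averaged over $M$ open channels, is a sum of Lorentzians of equal area,

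$$Q(E)=\frac1M\sum_n\frac{\Gamma_n}{(E-E_n)^2+\Gamma_n^2/4},\tag{1}$$

one for each pole $E_n-i\Gamma_n/2$ of the scattering matrix. It is therefore natural to look for resonances at the peaks of $Q(E)$. However, a broad resonance lying on the slope of a narrow one need not produce a peak. We ask how many peaks there are per resonance.

The energy dependence of (1) in the random matrix model was studied by Lehmann, Savin, Sokolov and Sommers [3], who obtained its two-point correlation function. Broken time reversal symmetry was treated in [4]. Brouwer, Frahm and Beenakker [5] then found the distribution of the time delay matrix at a fixed energy for perfect coupling, and other couplings were considered in [6, 7]. A recent review is [8]. These results do not determine the number of peaks, which depends on the joint law of the slope and curvature of $Q$. Poles can be counted by means of a complex time delay in the presence of absorption [9], but that is a different count.

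Counting maxima is an old tool for cross sections. Brink and Stephen [10] related their density to the correlation width for strongly overlapping resonances. The method was carried over to the conductance in [11] and tested on microwave billiards in [12]. For a Gaussian process, Rice's formula [13] gives the density of maxima from the second and fourth derivatives of the correlation function at the origin. This recipe cannot be used for the time delay with few channels. The Fourier transform of the correlation function of [3] decays as $t^{-M/2}$, so the fourth derivative is infinite for all $M\le10$.

As far as we know, the density of time delay peaks has not been calculated for any finite $M$. The single-channel case is of particular interest. Resonances are then usually said not to overlap [3, 14], and one might expect to see all of them. We show that for a time reversal invariant system, in the limit of many resonances, the mean number of peaks per resonance is

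$$\nu=\frac{1-T/2}{\sqrt{1-T+T^2/3}}\qquad(M=1).$$

At perfect coupling the peak count thus falls short by 13.4%.

The model is defined in sec. 2. In sec. 3 the slope and curvature of $Q$ are expressed exactly through four $M\times M$ matrices, whose joint law is found in sec. 4. Sec. 5 gives the density of peaks for every fixed $M$. It is evaluated for one channel in sec. 6 and for $M\to\infty$ in sec. 7. Sec. 8 is a summary.

## 2 The Matrix Model

As in [3, 14], the poles are the eigenvalues of

$$\mathcal H=H-i\gamma VV^\dagger,\qquad\gamma>0 .$$

The $N\times N$ hermitian matrix $H$ and the $N\times M$ matrix $V$ have joint density proportional to

$$\exp\Big\{-\frac{\beta N}4\operatorname{tr}H^2-\frac{\beta N}2\operatorname{tr}V^\dagger V\Big\}.\tag{2}$$

Their entries are real for $\beta=1$ (time reversal symmetry) and complex for $\beta=2$. Inside the band $|E|<2$, the mean density of resonances and the transmission coefficient are

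$$\rho=\frac{N\sigma}\pi,\qquad T=\frac{4\gamma\sigma}{1+2\gamma\sigma+\gamma^2},\qquad\sigma=\sqrt{1-E^2/4}.\tag{3}$$

We also use the abbreviations

$$g=\frac2T-1,\qquad\tau=\sqrt{1-T},\qquad d=\frac\beta2(M-1)+1,\qquad s=d+\frac{\beta M}2 .$$

On hermitian $M\times M$ matrices, the map $X\mapsto CXC^\dagger$ has Jacobian $\det(CC^\dagger)^d$.

Let $I\subset(-2,2)$ be a compact interval, and let $\mathcal N(I)$ be the number of local maxima of $Q$ in it. Until sec. 7 both $M$ and $\gamma$ are fixed. The letter $c$ denotes positive constants independent of $N$ and of $E\in I$.

## 3 Time Delay and Reaction Matrix

Fix $E\in I$, put $L=E-H$, and introduce the reaction matrix $\mathcal K(\varepsilon)=V^\dagger(L+\varepsilon)^{-1}V$. We measure energy by $x=\pi\rho\varepsilon$. Since $\det(E+\varepsilon-\mathcal H)=\det(L+\varepsilon)\det(1+i\gamma\mathcal K)$, the dimensionless time delay is

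$$q(x)\equiv\frac{MQ(E+\varepsilon)}{2\pi\rho}=\frac{d\theta}{dx},\qquad\theta=-\operatorname{Im}\ln\det(1+i\gamma\mathcal K).\tag{4}$$

We need $\theta$ to third order in $x$. All matrices inverted below are invertible almost surely.

Let $\psi=L^{-1}V$ and $R=(\psi^\dagger\psi)^{1/2}$. Choose a basis in which

$$\psi=\begin{pmatrix}R\\0\end{pmatrix},\qquad L=\begin{pmatrix}a&b^\dagger\\b&\tilde L\end{pmatrix},$$

and define

$$K=RaR,\qquad w=NR^{-2},\qquad C=(1+w/N)^{-1/2},\qquad\tilde V=b\,(1+R^2)^{1/2}.\tag{5}$$

Then $bR=\tilde VC$. Let $\tilde{\mathcal K}$ be the reaction matrix of the smaller pair $(\tilde L,\tilde V)$. The identity $L^2(L+\varepsilon)^{-1}=L-\varepsilon+\varepsilon^2(L+\varepsilon)^{-1}$ and block inversion give

$$\mathcal K=K-\varepsilon R^2+\varepsilon^2R^2\big(K+\varepsilon R^2-C\tilde{\mathcal K}C\big)^{-1}R^2
=K-\Big[\frac w{N\varepsilon}+\big(K-C\tilde{\mathcal K}C\big)^{-1}\Big]^{-1}.\tag{6}$$

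We apply this reduction twice. Denote the matrices $K,w,C$ of the first step by $K_0,w_1,C_1$, and those of the second by $\hat K_1,\hat w_2,C_2$. Put

$$K_1=C_1\hat K_1C_1,\qquad w_2=C_1^{-1}\hat w_2C_1^{-1},\qquad k_j=\frac{K_j-E/2}\sigma,\qquad v_j=\sigma^2w_j .$$

With $B=(k_0-k_1)^{-1}$, eq. (6) becomes

$$\frac{\mathcal K-E/2}\sigma=k_0-\Lambda^{-1},\qquad\Lambda=\frac{v_1}x+B-xBv_2^{-1}B+O(x^2),\tag{7}$$

where $\Lambda$ is hermitian for real $x$.

One more change of variables will make the matrices independent. Let $G=(1+k_0^2)^{1/2}$ and $A=GBG-k_0$. Then $A+i=GB(k_1+i)(k_0+i)^{-1}G$, so that

$$1+A^2=GB(1+k_1^2)BG .\tag{8}$$

Hence $D=(1+A^2)^{1/2}(BG)^{-1}$ satisfies $D^\dagger D=1+k_1^2$. We set

$$W_1=Gv_1G,\qquad W_2=Dv_2D^\dagger,\qquad F=(1+A^2)^{1/2}W_2^{-1}(1+A^2)^{1/2},\tag{9}$$

and note that $F=GBv_2^{-1}BG$.

Put $z=(i/\gamma-E/2)/\sigma$. By (7), the matrix $1+i\gamma\mathcal K$ is a constant multiple of $(k_0-z)[\Lambda-(k_0-z)^{-1}]\Lambda^{-1}$. Dropping factors of constant phase, we obtain

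$$\theta=\text{const}-\operatorname{Im}\ln\det\big[W_1+x(A-\mathcal Z)-x^2F\big]+O(x^4),\qquad\mathcal Z=\frac{1+zk_0}{k_0-z}.\tag{10}$$

The omitted $x^3$ term in the bracket is hermitian, so it does not affect $\theta$ at third order.

The coupling enters only through $\mathcal Z$. We have

$$\frac{\mathcal Z-i}{\mathcal Z+i}=\frac{z-i}{z+i}\,\frac{k_0+i}{k_0-i},\qquad\Big|\frac{z-i}{z+i}\Big|=\tau,$$

and therefore

$$\mathcal Z=i\,\frac{1+\tau U}{1-\tau U},\tag{11}$$

where the unitary matrix $U$ is $(k_0+i)/(k_0-i)$ times a constant phase.

Finally, write $A-\mathcal Z=X-iY$ with hermitian $X$ and $Y>0$, and put $\Omega=W_1^{-1}$, $\Sigma=\Omega Y\Omega$. Expanding the logarithm in (10) gives, at $x=0$,

$$q=\operatorname{tr}\Omega Y,\qquad q'=-2\operatorname{tr}\Sigma X,\qquad q''=6\operatorname{tr}\Sigma(F+X\Omega X)-2\operatorname{tr}(\Omega Y)^3.\tag{12}$$

These relations are exact at finite $N$.

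## 4 The Ensemble Averaging

Counting peaks involves an integral over a hypersurface, so convergence in law is not sufficient. We shall find the limit of the joint density of $k_0,W_1,A,W_2$ together with a bound on it.

For $L$ of size $n\times n$ and $V$ of size $n\times M$, consider the measures

$$d\mu_{n,j}=|\det L|^{j\beta M}\exp\Big\{-\frac{\beta N}4\operatorname{tr}(L-E)^2-\frac{\beta N}2\operatorname{tr}V^\dagger V\Big\}\,dL\,dV .$$

The ensemble (2) is $\mu_{N,0}$. The Jacobians of the substitutions leading to (5) are

$$dV=|\det L|^{\beta M}d\psi,\qquad d\psi\propto(\det w)^{-\beta n/2-d}\,dw,$$

$$da\propto(\det w)^d\,dK,\qquad db\propto\Big[\frac{\det w}{\det(1+w/N)}\Big]^{\beta(n-M)/2}d\tilde V .$$

The angular part of $\psi$ has been integrated out by rotational invariance. In addition, $\det L=\det\tilde L\,\det(w/N)\det(K-C\tilde{\mathcal K}(0)C)$. Collecting the factors, we find

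$$d\mu_{n,j}\propto(\det w)^{(j+1/2)\beta M}\,e_n(K,w)\,\big|\det(K-C\tilde{\mathcal K}(0)C)\big|^{(j+1)\beta M}\,dK\,dw\,d\mu_{n-M,j+1}(\tilde L,\tilde V),\tag{13}$$

where

$$e_n(K,w)=\det(1+w/N)^{-\beta(n-M)/2}\exp\Big\{-\frac\beta2\operatorname{tr}\Big[wK^2-EwK+\frac{(wK)^2}{2N}\Big]\Big\}.$$

Use (13) twice, and note that $d\hat K_1d\hat w_2=dK_1dw_2$ at fixed $w_1$. With $p=2\beta M$, the density of $K_0,w_1,K_1,w_2$ is proportional to

$$(\det w_1)^{\beta M/2}(\det\hat w_2)^{3\beta M/2}\,|\det(K_0-K_1)|^{\beta M}\,e_N(K_0,w_1)\,e_{N-M}(\hat K_1,\hat w_2)\,(\det C_2)^{2p}\,\Pi_N(C_2^{-1}\hat K_1C_2^{-1}).\tag{14}$$

All remaining variables are contained in the polynomial

$$\Pi_N(K)=\Big\langle\det\begin{pmatrix}K&V^\dagger\\V&L\end{pmatrix}^{p}\Big\rangle\Big/\big\langle(\det L)^p\big\rangle ,$$

in which the averages refer to the Gaussian measure $\mu_{N-2M,0}$.

**The limit of $\Pi_N$.** Let $P(K)=K^2-EK+1$. We claim that

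$$\Pi_N(K)\to\det P(K)^{\beta M}\tag{15}$$

coefficient by coefficient, uniformly in $E\in I$.

We use the duality relation of Desrosiers ([15], Proposition 1 with zero source). For $H$ of any size with weight $e^{-\beta N\operatorname{tr}H^2/4}$, and a fixed hermitian $H_0$, it states that

$$\big\langle\det(H_0-H)^p\big\rangle\propto\int_{\mathbb R^p}\prod_l\det(H_0-iy_l)\,e^{-Ny_l^2/2}\prod_{l<l'}(y_l-y_{l'})^{4/\beta}\,dy,$$

with a constant independent of $H_0$. Take $H_0=\operatorname{diag}(K,E)$. This represents $\Pi_N(K-h)$ averaged over a Gaussian $M\times M$ block $h$ of variance $O(1/N)$. On polynomials of bounded degree that averaging is an operator $1+O(1/N)$, so it is enough to find the limit of the averaged polynomial.

The saddle-point argument is the one used in [16]. Shift the contours to $iy_l=E/2+i\eta_l$ with real $\eta_l$. We then need the mean of $\prod_l\det(K-E/2-i\eta_l)$ with the normalized complex weight

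$$\prod_l(E/2-i\eta_l)^{N-2M}e^{N(E/2+i\eta_l)^2/2}\prod_{l<l'}(\eta_l-\eta_{l'})^{4/\beta}.$$

The modulus of the factor raised to the power $N$ has its only maxima at $\eta_l=\pm\sigma$. They are nondegenerate, and they are saddle points. A configuration with $j$ variables at $\sigma$ and $p-j$ at $-\sigma$ has relative order $N^{-[j(j-1)+(p-j)(p-j-1)]/\beta}$. Thus $j=p/2$ dominates. All dominant configurations contribute equally by symmetry, and their coefficient is a nonzero multiple of a product of two Gaussian Selberg integrals. Since $(K-E/2)^2+\sigma^2=P(K)$, eq. (15) follows.

The polynomial $\Pi_N$ has degree at most $p$ in each eigenvalue of $K$. Hence (15) also gives $\Pi_N\le c\det P^{\beta M}$.

**The bound.** For $n=N$ or $N-M$, we have $e_n\to\exp\{-\frac\beta2\operatorname{tr}wP(K)\}$. To bound $e_n$, put

$$t(K,w)=1+\operatorname{tr}w(1+K^2),\qquad\Phi=\operatorname{tr}wK^2+\frac{\operatorname{tr}(wK)^2}{2N}+N\ln\det(1+w/N).$$

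Work in an eigenbasis of $w$, with eigenvalues $\omega_l$. The inequality $\ln(1+u)\ge u/(1+u/2)$ gives

$$\Phi\ge\sum_l\omega_l\Big[\Big(1+\frac{\omega_l}{2N}\Big)K_{ll}^2+\Big(1+\frac{\omega_l}{2N}\Big)^{-1}\Big]\ge2\,|\operatorname{tr}wK| .$$

Also $\Phi\ge N\ln(1+(t-1)/N)$. Therefore, for every $J$ and all sufficiently large $N$,

$$e_n\le t^{\beta M^2}\exp\Big\{-\frac\beta2\Big(1-\frac{|E|}2\Big)\Phi\Big\}\le c_J\,t^{-J}.\tag{16}$$

Let $t_1=t(K_0,w_1)$, $\hat t_2=t(\hat K_1,\hat w_2)$ and $t_2=t(K_1,w_2)$. We have $C_j\le1$, $\|C_1^{-2}\|\le t_1$ and $\|C_2^{-2}\|\le\hat t_2$. It follows that $t_2\le t_1\hat t_2$ and $\det\hat w_2\le\det w_2$. Moreover, the singular values of the argument of $\Pi_N$ in (14) exceed those of $K_1$ by at most the factor $t_1\hat t_2$. All powers of $t_1\hat t_2$ are absorbed by (16). Thus (14) equals

$$(\det w_1)^{\beta M/2}(\det w_2)^{3\beta M/2}\,|\det(K_0-K_1)|^{\beta M}\det P(K_1)^{\beta M}\tag{17}$$

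times a continuous factor which is at most $c_J(t_1t_2)^{-J}$. This factor tends to $\exp\{-\frac\beta2\operatorname{tr}[w_1P(K_0)+w_2P(K_1)]\}$, uniformly in $E\in I$.

**Independent variables.** The two traces in the last exponent are $\operatorname{tr}W_1$ and $\operatorname{tr}W_2$. On passing to $W_1,W_2$, the part of (17) depending on $k_0,k_1$ becomes

$$\det(1+k_0^2)^{-s}\det(1+k_1^2)^{-s}\,|\det B|^{-\beta M}.$$

Now use $dk_1=|\det B|^{-2d}\det(1+k_0^2)^{-d}\,dA$ and eq. (8). The powers of $\det B$ cancel. We conclude that the density of $k_0,W_1,A,W_2$ is

$$\det(1+k_0^2)^{-d}\,(\det W_1)^{\beta M/2}\,\det(1+A^2)^{-s}\,(\det W_2)^{3\beta M/2}\;h_N .\tag{18}$$

On the set $\det(A+k_0)\ne0$ the function $h_N$ is continuous, and

$$h_N\to c\,e^{-\frac\beta2\operatorname{tr}(W_1+W_2)},\qquad h_N\le c_J(1+\operatorname{tr}W_1)^{-J}(1+\operatorname{tr}W_2)^{-J}.\tag{19}$$

The normalization constants have been included here. They converge, uniformly in $E$, by dominated convergence.

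In the limit the four matrices are independent. The matrix $U$ belongs to Dyson's circular ensemble, $W_1$ and $W_2$ are Wishart matrices, and $A$ has a law of the type introduced by Hua [17]. The laws of $U$ and $W_1$ reproduce the result of [5]. The slope and curvature require $A$ and $W_2$ as well. For one channel, a related appearance of Hua's measures, on conditioning the spectrum to have a level at a given point, is described in [18].

## 5 Density of Time Delay Peaks

Write $u_+=\max(u,0)$ and define

$$\mathcal R_N(E,u)=\big\langle\delta(q'-u)\,(-q'')_+\big\rangle .$$

Since $q'$ is linear in $A$, this is an integral over a hyperplane. Explicitly, choose a basis in which $\Sigma$ is diagonal with largest entry $\Sigma_{11}$, and solve $q'=u$ for $A_{11}$. This produces the factor $1/(2\Sigma_{11})$. Three observations control the remaining integral.

First, $\det(A+i)$ is, as a function of $A_{11}$, proportional to $A_{11}+\zeta$ with $\operatorname{Im}\zeta\ge1$. Consequently

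$$\sup_{A_{11}}\det(1+A^2)^{-s}\le c\int\det(1+A^2)^{-s}\,dA_{11}.$$

Second, the first term of $q''$ in (12) is nonnegative, while $Y$ and $Y^{-1}$ are bounded. Hence

$$\frac1{\Sigma_{11}}\le c\,\|\Omega\|^{-2},\qquad\frac{(-q'')_+}{\Sigma_{11}}\le c\,\|\Omega\|\le c\,\frac{(\operatorname{tr}W_1)^{M-1}}{\det W_1}.$$

Together with (18) and (19), these estimates give an integrable majorant independent of $u$, $E$ and large $N$. This holds both for $\mathcal R_N$ and for the probability density of $q'$.

Third, the hyperplane $q'=0$ contains the point $X=0$. There $A+k_0=(1+k_0^2)\operatorname{Re}(k_0-z)^{-1}$, which is invertible for almost every $k_0$. The exceptional set $\det(A+k_0)=0$ therefore has measure zero in that hyperplane.

By dominated convergence, $\mathcal R_N(E,u)$ is uniformly bounded and continuous at $u=0$. Also $\mathcal R_N(E,0)$ tends to the same average in the limiting ensemble.

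The density of $Q'(E)$ is bounded on $I$. By Bulinskaya's lemma [19], the zeros of $Q'$ in $I$ are then almost surely simple, and they avoid the endpoints. Hence

$$\mathcal N(I)=\lim_{\delta\to0}\frac1{2\delta}\int_I\mathbf 1(|Q'|<\delta)\,(-Q'')_+\,dE .$$

The expression under the limit is at most $4N$, because $Q'$ is a rational function of degree at most $4N$. We may therefore average before taking the limit, and get $\langle\mathcal N(I)\rangle=\int_I\pi\rho\,\mathcal R_N(E,0)\,dE$. We have proved the following.

**Theorem 1.** *Let $\beta\in\{1,2\}$, $M\ge1$ and $\gamma>0$ be fixed, and let $I\subset(-2,2)$ be a compact interval. Then*

$$\langle\mathcal N(I)\rangle=\int_I\nu_{\beta,M}\big(T(E)\big)\,\rho(E)\,dE+o(N)\qquad(N\to\infty),$$

*where the mean number of peaks per resonance is*

$$\nu_{\beta,M}(T)=\pi\Big\langle\delta(\operatorname{tr}\Sigma X)\,\big[\operatorname{tr}(\Omega Y)^3-3\operatorname{tr}\Sigma(F+X\Omega X)\big]_+\Big\rangle .\tag{20}$$

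*The average is over independent $U,W_1,A,W_2$ with the limiting law (18), (19).*

## 6 One Open Channel

Let $M=1$ and $\alpha=\beta/2$. Then $U=e^{i\vartheta}$ with uniform $\vartheta$, and we denote the average over $\vartheta$ by a bar. The density of $A$ is $c_\beta(1+A^2)^{-\alpha-1}$, with $c_1=1/2$ and $c_2=2/\pi$.

The $\delta$-function in (20) sets $A=\operatorname{Re}\mathcal Z$. By (11), $1+|\mathcal Z|^2=2gY$ and $1/Y=g-\sqrt{g^2-1}\cos\vartheta$. Therefore

$$r\equiv\frac{1+A^2}{Y^2}=\frac{2g}Y-1=m-\sqrt{m^2-1}\,\cos\vartheta,\qquad m=2g^2-1 .$$

Eq. (20) takes the form

$$\nu_{\beta,1}=\pi c_\beta\;\overline{\Big(\frac{1+r}{2g}\Big)^{\beta}\,r^{-\alpha-1}j(r)},\qquad j(r)=\big\langle(y_1-ry_2)_+\big\rangle .\tag{21}$$

Here $y_1=1/W_1$ and $y_2=3/W_2$. Their densities are $\lambda^\lambda y^{-\lambda-2}e^{-\lambda/y}/\Gamma(\lambda)$, with $\lambda=\alpha$ and $\lambda=3\alpha$ respectively. Both have mean one, so $j(0)=1$ and $j'(0)=-1$. A gamma integral gives

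$$j''(r)=\big\langle y_2^2\,\delta(y_1-ry_2)\big\rangle=\frac{4f(r)}{r(1+3r)},\qquad f(r)=\frac{\Gamma(4\alpha)}{\Gamma(\alpha)\Gamma(3\alpha)}\,\frac{(3r)^{3\alpha}}{(1+3r)^{4\alpha}}.$$

The solution, as one checks by differentiating twice and using $\mathcal I(0)=1$, is

$$j(r)=(1-r)\,\mathcal I(r)+\frac{1+3r}{3\alpha}f(r),\qquad\mathcal I(r)=\int_r^\infty f(u)\,\frac{du}u .\tag{22}$$

We shall need a few elementary averages of $t=1+3r$. With $\kappa=\sqrt{1+3g^2}$, they are

$$\bar t=2\kappa^2-4,\qquad\overline{t^{-1}}=\frac1{2\kappa},\qquad\overline{t^{-2}}=\frac{\bar t}{8\kappa^3},\qquad\overline{t^{-3}}=\frac{3\bar t^{\,2}-4\kappa^2}{64\kappa^5}.\tag{23}$$

For $\beta=1$ we have $f=\frac{6\sqrt3}\pi r^{3/2}t^{-2}$. The function $\mathcal I$ is transcendental, but it is multiplied in (21) by a total derivative. Indeed, with a dot denoting $d/d\vartheta$,

$$\dot r^2=2mr-r^2-1,\qquad\frac d{d\vartheta}\frac{\dot r}{\sqrt r}=\frac{1-r^2}{2r^{3/2}}.$$

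Integration by parts removes $\mathcal I$ and leaves a rational function:

$$\nu_{1,1}=\frac\pi{4g}\,\overline{r^{-3/2}f\,\big[2\dot r^2+\tfrac23(1+r)(1+3r)\big]}
=\frac2{\sqrt3\,g}\Big[(\bar t+1)\,\overline{t^{-1}}-(\bar t+4)\,\overline{t^{-2}}\Big]=\frac{\sqrt3\,g}\kappa .$$

For $\beta=2$, eq. (22) reduces to $j=1-r+27r^4t^{-3}$. The part $1-r$ does not contribute to (21), because $\overline{r^{-1}}=1$ and $\overline{r^{-2}}=\bar r$. The rest gives

$$\nu_{2,1}=\frac1{6g^2}\,\overline{\big(t+2-3t^{-1}-4t^{-2}+4t^{-3}\big)}=1-\frac{7\kappa^2+12}{8\kappa^5}.$$

We thus arrive at the main result.

**Theorem 2.** *For one channel and every $0<T\le1$, with $g=2/T-1$, the limiting mean number of peaks per resonance is*

$$\nu_{1,1}=\frac{\sqrt3\,g}{\sqrt{1+3g^2}}=\frac{1-T/2}{\sqrt{1-T+T^2/3}},\qquad\nu_{2,1}=1-\frac{19+21g^2}{8\,(1+3g^2)^{5/2}}.\tag{24}$$

Both functions decrease with $T$. Some values are:

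| $T$ | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|
| $\beta=1$ | 0.9966 | 0.9820 | 0.9449 | $\sqrt3/2=0.8660$ |
| $\beta=2$ | 0.9995 | 0.9937 | 0.9637 | $27/32=0.8438$ |

At weak coupling the deficit $1-\nu$ behaves as $T^2/24$ for $\beta=1$ and as $7T^3/(192\sqrt3)$ for $\beta=2$. The power $T^{\beta+1}$ is that of the probability of finding two levels within one width of each other. At perfect coupling the order is reversed, and the ensemble with stronger level repulsion shows fewer peaks.

By (1), each resonance contributes the area $2\pi$ to the single-channel time delay. The ratio $\nu$ can thus be estimated from the curve $Q(E)$ alone. For $\beta=1$ it gives the coupling directly, $g=\nu/\sqrt{3(1-\nu^2)}$.

## 7 Many Open Channels

We now let $M\to\infty$ in (20) at fixed $T$. In this section constants are independent of $M$. Replace $x$ by $Mx$, and $W_j$ by $W_j/M$ in the definitions of $\Omega,\Sigma,F$. Thus $\Omega=MW_1^{-1}$, and we put $\Omega_2=MW_2^{-1}$. The last two expressions in (12) become $\xi_1=M^2q'$ and $\xi_2=M^3q''$, and

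$$\nu_{\beta,M}=\frac\pi M\,\mathcal R(0),\qquad\mathcal R(u)=\big\langle\delta(\xi_1-u)(-\xi_2)_+\big\rangle .\tag{25}$$

We show that $(\xi_1,\xi_2)$ becomes Gaussian, find its covariance and mean, and then justify inserting the $\delta$-function.

**The Gaussian limit.** Write the eigenvalues of $A$ as $\tan\phi_l$. The conditional density of $\phi_1$ is proportional to $\cos^{\beta M}\!\phi_1\prod_{l>1}|\sin(\phi_1-\phi_l)|^\beta$. By Jensen's inequality its normalization is at least $\pi4^{-\beta M}$. Hence $\Pr(\|A\|>u)\le M(4/u)^{\beta M}$. Analogous bounds for the extreme eigenvalues of the Wishart matrices are standard [20].

Any given moment of $\|A\|$, $\|\Omega^{\pm1}\|$ or $\|\Omega_2^{\pm1}\|$ is therefore bounded for large $M$. Confining the spectra to large fixed intervals changes the moments of the traces below by exponentially small amounts.

Let $\varphi(\cdot)=\lim M^{-1}\langle\operatorname{tr}\,\cdot\,\rangle$. The limiting spectra are as follows.

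- For $\Omega$, the support is $[3-2\sqrt2,\,3+2\sqrt2]$, and $\varphi(\Omega^n)=1,2,6,22,90,394$ for $n=1,\dots,6$.
- For $\Omega_2$, the support is $[1/9,1]$, the mean is $1/3$ and the variance is $1/27$.
- For $A$, the density is $\sqrt{3-a^2}/[\pi(1+a^2)]$, so that $\varphi(A^2)=1/2$ and $\varphi(A^4)=5/8$.

The first two follow from the Marchenko–Pastur law. The third has Stieltjes transform $(2a-\sqrt{a^2-3})/(1+a^2)$, which solves the equilibrium equation for the potential $2\ln(1+a^2)$. All three are noncritical one-cut ensembles with analytic potentials. We use two known results.

(i) In such an ensemble, let $f$ be analytic near the interval. The cumulants of $\operatorname{tr}f$ of order three and higher tend to zero, and its variance tends to $\frac2\beta\sum_{n\ge1}nf_n^2$ [21, 22]. Here $f=f_0+2\sum f_n\cos n\vartheta$, with the support parametrized linearly by $\cos\vartheta$. The same Gaussian limit holds in the circular ensemble, with $\langle|\operatorname{tr}U^n|^2\rangle\to2n/\beta$ [23].

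(ii) Independent rotationally invariant ensembles with these properties are asymptotically free to second order ([24] for $\beta=2$, [25] for $\beta=1$). This means that $\varphi$ obeys the rules of free probability, and that centred traces of polynomials become jointly Gaussian, with convergence of all moments. Call a product of two or more factors alternating if each factor has $\varphi=0$ and cyclic neighbours come from different ensembles. Traces of alternating products are asymptotically uncorrelated with single-ensemble traces, and

$$\operatorname{Cov}\big(\operatorname{tr}a_1\cdots a_n,\ \overline{\operatorname{tr}b_1\cdots b_{n'}}\big)\to\delta_{nn'}\sum_{l=1}^n\prod_{j=1}^n\varphi(a_jb_{j+l}^\dagger).\tag{26}$$

Here the bar is complex conjugation and indices are taken mod $n$. For $\beta=1$ one adds the same expression with the product $b_1\cdots b_n$ transposed. In all cases below this doubles the result.

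Thus the centred pair $(\xi_1,\xi_2)$ has a Gaussian limit.

**The covariance for $T=1$.** Here $X=A$ and $Y=1$. Write $a^\circ=a-\varphi(a)$, $o_1=\Omega-1$ and $o_2=\Omega^2-2$. Then $\varphi(o_1^2)=1$, $\varphi(o_1o_2)=4$ and $\varphi(o_2^2)=18$. The matrix $\mathcal B=(1+A^2)^{1/2}\Omega^2(1+A^2)^{1/2}$ has $\varphi(\mathcal B)=3$ and $\varphi(\mathcal B^2)=51$. From (12),

$$\xi_1=-2\operatorname{tr}o_2A-4\operatorname{tr}A,$$

$$\begin{aligned}\xi_2={}&6\operatorname{tr}\mathcal B^\circ\Omega_2^\circ+18\operatorname{tr}\Omega_2+\operatorname{tr}(8o_2+12o_1)(A^2)^\circ+6\operatorname{tr}o_2Ao_1A\\&+16\operatorname{tr}A^2+\operatorname{tr}(6\Omega+6\Omega^2-2\Omega^3)+\text{const}.\end{aligned}$$

The terms in each sum are asymptotically uncorrelated. For the last trace, $f_1=-24\sqrt2$, $f_2=-24$ and $f_3=-4\sqrt2$. Taking the terms in the order written, we obtain

$$\operatorname{Var}\xi_1\to\frac2\beta(36+12)=\frac{96}\beta,\qquad\operatorname{Var}\xi_2\to\frac2\beta(56+16+774+306+288+2400)=\frac{7680}\beta .\tag{27}$$

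Since $\xi_1$ is odd and $\xi_2$ is even in $A$, they are uncorrelated and $\langle\xi_1\rangle=0$.

**The covariance for $T<1$.** We reduce to perfect coupling, in the spirit of [6]. Substituting (11) into (10) factorizes the determinant. To third order in $x$,

$$\theta=\theta\big|_{T=1}+\operatorname{Im}\sum_{n\ge1}\frac{\tau^n}n\,p_n(x)+\text{const},\qquad p_n(x)=\operatorname{tr}\big(S(x)U\big)^n,\tag{28}$$

where

$$S(x)=1+2ix\big[\Omega^{-1}+x(A-i)-x^2F\big]^{-1}=\sum_j(2ix)^jS_j .$$

The law of $U$ is invariant under multiplication by a phase. So the sum in (28) has mean zero and is uncorrelated with the first term, and $\langle p_np_{n'}\rangle=0$. The Poincaré inequality on the unitary group bounds the $L^2$ norm of $p_n^{(j)}(0)$ by $cn^{j+1}$ for $j\le3$. We may therefore take the limit term by term.

Splitting $S=\varphi(S)+S^\circ$ and applying (i) and (26), we find

$$\big\langle p_n(x)\,\overline{p_{n'}(y)}\big\rangle\to\frac{2n}\beta\,\delta_{nn'}\,\mathcal C(x,y)^n,\qquad\mathcal C(x,y)=\varphi\big(S(x)S(y)^\dagger\big),$$

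in the sense of Taylor coefficients. With $\mathcal D=A\Omega A+F$, the coefficients needed are $S_0=1$, $S_1=\Omega$ and

$$2S_2=\Omega^2+i\Omega A\Omega,\qquad4S_3=\Omega^3-\Omega\mathcal D\Omega+i(\Omega A\Omega^2+\Omega^2A\Omega).$$

Freeness gives $\varphi(F)=\frac12$ and $\varphi(F^2)=\varphi(A^2F)=\frac38$, and then

$$\varphi(\Omega^jA\Omega^lA)=\tfrac12\varphi(\Omega^j)\varphi(\Omega^l),\qquad\varphi(\Omega^j\mathcal D)=\varphi(\Omega^j),\qquad\varphi\big((\Omega^2\mathcal D)^2\big)=8+12+6=26 .$$

The three summands in the last formula contain $F$ zero, one and two times. Hence $\varphi(S_j)=1$ and $\varphi(S_jS_1^\dagger)=j+1$ for $j\le3$, while

$$\varphi(S_2S_2^\dagger)=\frac{22+2}4=6,\qquad\varphi(S_3S_2^\dagger)=\frac{90-22+12}8=10,\qquad\varphi(S_3S_3^\dagger)=\frac{394-180+26+80}{16}=20 .$$

That is, $\varphi(S_jS_l^\dagger)=\binom{j+l}j$ for $j,l\le3$. To third order in each variable, $\mathcal C=1/[1-2i(x-y)]$. The covariance function of the sum in (28) is therefore

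$$-\frac1\beta\operatorname{Re}\ln(1-\tau^2\mathcal C)=-\frac1\beta\operatorname{Re}\ln\frac{T-2i(x-y)}{1-2i(x-y)} .$$

Differentiating at $x=y=0$ and adding (27), we find for every $T$

$$\operatorname{Var}\xi_1\to\frac{96}{\beta T^4},\qquad\operatorname{Var}\xi_2\to\frac{7680}{\beta T^6},\qquad\operatorname{Cov}(\xi_1,\xi_2)\to0 .\tag{29}$$

**The means.** By (28) the means do not depend on $T$, so $\langle\xi_1\rangle=0$. For $\xi_2$, return to finite $N$ with $M$ large and fixed. By (18) and (19), $\langle|q'|\rangle$ and $\langle|q''|\rangle$ are bounded on $I$, and $\langle q''\rangle$ converges. The integral $\int_I\langle Q''\rangle dE$ is a difference of two values of $\langle Q'\rangle$, and so is $O(N^2)$. But $Q''=\frac2M(\pi\rho)^3q''$. The limit of $\langle q''\rangle$ must therefore vanish, which means $\langle\xi_2\rangle=0$.

**The $\delta$-function.** Let $\partial$ be the derivative along the shift of $A$ by multiples of the unit matrix. Then $\partial\xi_1=-2\operatorname{tr}\Sigma$ does not depend on $A$. The logarithmic derivative of the density is $\ell=-2s\operatorname{tr}[A/(1+A^2)]$, and

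$$\langle\ell^2\rangle=-\langle\partial\ell\rangle\le2sM .$$

Put $\Psi=(-\xi_2)_+$. For a smooth compactly supported $\chi$, integration by parts gives

$$\langle\chi'(\xi_1)\,\Psi\rangle=\langle\chi(\xi_1)\,\Xi\rangle,\qquad\Xi=\frac{\partial\Psi+\ell\,\Psi}{2\operatorname{tr}\Sigma}.$$

Any given moment of $\Psi$, of $\partial\Psi/M$ and of $M/\operatorname{tr}\Sigma$ is bounded for large $M$, and $\ell/M$ is bounded in $L^2$. So $\Xi$ is bounded in $L^{3/2}$. The function $\mathcal R$ is continuous by the estimates of sec. 5, and Hölder's inequality now yields

$$|\mathcal R(u)-\mathcal R(0)|\le c\,\Pr(|\xi_1|\le|u|)^{1/3}.$$

The average of $\mathcal R$ over $|u|\le\delta$ converges to its Gaussian value, since the law and the moments of $(\xi_1,\xi_2)$ converge. Letting first $M\to\infty$ and then $\delta\to0$, we obtain from (29)

$$\mathcal R(0)\to\frac1{2\pi}\sqrt{\frac{7680}{96\,T^2}}=\frac{2\sqrt5}{\pi T}.$$

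Together with (25) this proves the last result.

**Theorem 3.** *For $\beta\in\{1,2\}$ and fixed $0<T\le1$,*

$$\lim_{M\to\infty}MT\,\nu_{\beta,M}(T)=2\sqrt5 .$$

In terms of the Weisskopf width $\Gamma_W=MT/(2\pi\rho)$, there are asymptotically $\sqrt5/(\pi\Gamma_W)$ peaks per unit energy. This is the value that the Gaussian Rice formula assigns to the correlation function of [3] for overlapping resonances, which is proportional to $(\Gamma_W^2-\varepsilon^2)/(\Gamma_W^2+\varepsilon^2)^2$. That function was not used above, so the agreement is an independent check of (18).

## 8 Summary

We have calculated the mean number of time delay peaks per resonance in the Gaussian matrix model, for $N\to\infty$ at a fixed number of equivalent channels and at energies inside the band. For given symmetry it depends only on $M$ and $T$, and it equals the finite-dimensional average (20). For one channel it is the algebraic function (24) of the transmission coefficient. It is less than one at every nonzero coupling, and falls to $\sqrt3/2$ or $27/32$ at perfect coupling. For large $M$ at fixed $T$ it is asymptotically $2\sqrt5/(MT)$, which justifies counting maxima as a way to measure the Weisskopf width in this limit.

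We have not found a closed form of (20) for $M\ge2$. Nor do the proofs cover $M$ growing in proportion to $N$, where the correlation length of [3] differs from the Weisskopf width.
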